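# On the quasi-optimality of the least squares and line search projection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the least squares and line search (LLS) method can replace the refined projection when it is applied to all Ritz pairs rather than to a prescribed one. Let the matrix be Hermitian and let the subspace contain no exact eigenvector. In the Lanczos method, the best least squares vector has a residual norm less than $1.04$ times that of the best refined Ritz vector, and at most $\sqrt2$ times the smallest residual norm in the subspace. The constant $\sqrt2$ is sharp. For arbitrary subspaces whose block residual has rank at most $r$, the worst-case loss has exact order $r^{1/4}$, with or without the line search. No such bounds hold for a prescribed Ritz pair, or for general non-Hermitian matrices.

## 1. Introduction

A projection method for a large eigenvalue problem has two tasks. It builds a subspace of small dimension, for instance by the Lanczos, Arnoldi or Jacobi-Davidson process, and it extracts approximate eigenpairs from that subspace. The extraction is called quasi-optimal if the residual norm it delivers is within a controlled factor of the smallest one that the subspace allows.

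The Rayleigh-Ritz projection is not quasi-optimal, even for Hermitian matrices. When two Ritz values are close, both Ritz vectors can be poor although the subspace contains an excellent approximation [5, 11]. Jia's refined projection [3] keeps each Ritz value and minimizes the residual norm over the unit vectors of the subspace. This requires a singular value problem for each Ritz value.

Ravibabu and Singh [9, 10] replaced the singular value problem by a linear least squares problem, followed by a line search. The resulting LLS vector comes from one linear solve and an eigenvalue problem of order two. In [8], Ravibabu states bounds that predict the refined residual norm from the LLS data of the same Ritz pair. Example 1 below shows that the lower bound there fails, already in the Lanczos method. In that example, however, the LLS vector of a neighbouring Ritz pair is excellent.

This suggests the question of the present paper: *can the LLS method fail at all Ritz pairs at once?* We answer it for Hermitian matrices, and more generally whenever the projected matrix is normal, assuming that the subspace contains no exact eigenvector. The answer is governed by the rank $r$ of the block residual, and not by the dimension of the subspace or the gaps between Ritz values.

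- For $r=1$, as in the Lanczos method, every refined residual norm is matched to within 4% by the least squares vector of the same Ritz value or of its nearest neighbour. The best least squares vector is within the sharp factor $\sqrt2$ of the optimum.
- For any $r$, the best least squares vector is within the factor $(\sqrt{2r}+3)^{1/2}$ of the optimum. For odd $r$, no factor below $(1+\sqrt r)^{1/2}$ is valid, even after the line search.
- For the unnormalized least squares residual, the factor is $\sqrt{2(r+1)}$, and it is sharp for odd $r$.

If the projected matrix is not normal, then all Ritz pairs can fail. When it is diagonalizable, we bound the loss in terms of its order and its eigenvector matrix.

Section 2 describes the three methods. Sections 3 and 4 develop the estimates for rank one and for general rank. Section 5 proves the main results, Section 6 gives the examples, and Section 7 concludes with a comparison to earlier work.

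## 2. The Rayleigh-Ritz, refined and LLS residual norms

Let $A$ be a complex matrix of order $n$. Let the columns of $V$ be an orthonormal basis of a subspace $\mathcal V$ of dimension $k\ge2$. Norms are Euclidean or spectral, and arithmetic is exact. Put
$$H=V^*AV,\qquad R=AV-VH,\qquad r=\operatorname{rank}R .$$
Always $r\le k$. For a Krylov subspace $r\le1$, and for a block Krylov subspace $r$ is at most the block size. Since $V^*R=0$, for every $\mu\in\mathbb C$ we have
$$B(\mu):=V^*(A-\mu I)^*(A-\mu I)V=(H-\mu I)^*(H-\mu I)+R^*R. \tag{2.1}$$

Let $\sigma(\mu)$ be the smallest singular value of $(A-\mu I)V$, and put
$$\sigma_*=\min_{\mu\in\mathbb C}\sigma(\mu).$$
No extraction from $\mathcal V$ can give a residual norm below $\sigma_*$. **Throughout, $\mathcal V$ contains no eigenvector of $A$.** Thus $\sigma_*>0$, $r\ge1$, and every $B(\mu)$ is positive definite. A Krylov subspace that is not invariant satisfies this assumption.

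If $\|u\|=1$ and $\mu=u^*Hu$, then
$$u^*B(\theta)u=u^*B(\mu)u+|\theta-\mu|^2\quad\text{for all }\theta\in\mathbb C. \tag{2.2}$$
In particular, if a unit vector $u$ and a scalar $\mu$ attain $\sigma_*$, then $\mu=u^*Hu$.

Let $(\theta_i,Vy_i)$ be a Ritz pair, so that $Hy_i=\theta_iy_i$ and $\|y_i\|=1$. Write $B_i=B(\theta_i)$. The Rayleigh-Ritz and refined residual norms are
$$\rho_i=\|Ry_i\|,\qquad \sigma_i=\sigma(\theta_i).$$

The least squares step of the LLS method finds $m_i=y_i+w_i$, with $w_i\perp y_i$, that minimizes $\|(A-\theta_iI)Vm_i\|^2$. As in [8], the minimum is denoted by $K_i$. Hence
$$K_i\,|y_i^*x|^2\le x^*B_ix\quad\text{for all }x\in\mathbb C^k. \tag{2.3}$$
The normal equations give $B_im_i=K_iy_i$, as observed in [9]. We call $Vm_i/\|m_i\|$ the *least squares vector* and denote its residual norm by $\ell_i$. Then
$$\frac1{K_i}=y_i^*B_i^{-1}y_i,\qquad \ell_i^2=\frac{K_i}{\|m_i\|^2}=\frac{y_i^*B_i^{-1}y_i}{\|B_i^{-1}y_i\|^2}. \tag{2.4}$$

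The line search minimizes $\|(A-\theta_iI)Vx\|/\|x\|$ over $\operatorname{span}\{y_i,w_i\}$. Its minimizer is written $y_i+\tau_iw_i$, and we denote the minimum by $\eta_i$. From the definitions,
$$\sigma_*\le\sigma_i\le\eta_i\le\ell_i\le\sqrt{K_i}\le\rho_i. \tag{2.5}$$
So every upper bound for $\ell_i$ also holds for the full LLS method.

The matrix $H$ is normal whenever $A$ is Hermitian or skew-Hermitian. When $H$ is normal, $y_1,\dots,y_k$ denotes any orthonormal eigenbasis. After a change of basis we may then take $H=\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)$ and $y_i=e_i$. In that case (2.1) gives
$$\sum_i|u_i|^2|\theta_i-\mu|^2\le u^*B(\mu)u. \tag{2.6}$$
Hence some Ritz value lies within $\sigma(\mu)$ of $\mu$. With (2.2), this gives the standard bound $\min_i\sigma_i\le\sqrt2\,\sigma_*$ for the refined projection.

All the statements below are invariant under a scaling of $A$. We use this to normalize one residual norm to $1$ in the proofs.

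## 3. Comparison of residual norms

The first lemma shows that the line search gains little when the least squares step has gained much. It will transfer our lower bounds from $\ell_i$ to $\eta_i$.

**Lemma 1.** *For every Ritz pair, $\eta_i^2\ge(1-K_i/\rho_i^2)\,\ell_i^2$.*

*Proof.* Drop the index $i$. If $w=0$, then $K=\rho^2$ and there is nothing to prove. Otherwise $w^*Bm=Kw^*y=0$, so $w^*Bw=\rho^2-K>0$; this is [8, Theorem 1]. For $x=\alpha m+\beta w$ we get
$$x^*Bx=|\alpha|^2K+|\beta|^2(\rho^2-K).$$
Since $\|w\|\le\|m\|$, the Cauchy-Schwarz inequality gives
$$\|x\|^2\le(|\alpha|+|\beta|)^2\|m\|^2\le x^*Bx\Big(\frac1K+\frac1{\rho^2-K}\Big)\|m\|^2=\frac{x^*Bx}{(1-K/\rho^2)\,\ell^2}.\qquad\square$$

### 3.1. Block residuals of rank one

In this subsection $H=\Theta$ and $r=1$. Then $R^*R=bb^*$ with $|b_j|=\rho_j>0$. The Ritz values are distinct, because otherwise a combination of two Ritz vectors would be an eigenvector of $A$. Put
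$$g_{ij}=|\theta_i-\theta_j|,\qquad g_i=\min_{j\ne i}g_{ij},$$
$$a_i=\frac1{\rho_i^2}\Big(1+\sum_{j\ne i}\frac{\rho_j^2}{g_{ij}^2}\Big),\qquad c_i=\frac1{\rho_i^2}\sum_{j\ne i}\frac{\rho_j^2}{g_{ij}^4}. \tag{3.1}$$

The next lemma says that two close Ritz values cannot both have poor least squares vectors.

**Lemma 2.** *We have $K_i=1/a_i$ and $\ell_i^{-2}=a_i+c_i/a_i$. Moreover,*
$$\ell_i\,\ell_j\le\tfrac12|\theta_i-\theta_j|^2\qquad(i\ne j). \tag{3.2}$$

*Proof.* Here $B_i=\operatorname{diag}(g_{i1}^2,\dots,g_{ik}^2)+bb^*$. Define $x$ by
$$x_i=a_i,\qquad x_j=-\frac{b_j}{b_i\,g_{ij}^2}\quad(j\ne i). \tag{3.3}$$
Then $b^*x=1/b_i$, and so $B_ix=e_i$. As $\|x\|^2=a_i^2+c_i$, the two formulas follow from (2.4). They imply
$$\ell_i^{-2}\ge2\sqrt{c_i}\ge\frac{2\rho_j}{\rho_i\,g_{ij}^2}.$$
Multiplying by the same inequality with $i$ and $j$ exchanged gives (3.2). $\square$

For an isolated Ritz value we need a lower bound on the refined residual norm. The following is one half of the secular equation for a rank-one update [2].

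**Lemma 3.** *Let $\sigma=\sigma(\mu)$, and suppose that $|\theta_j-\mu|>\sigma$ for all $j\ne i$. Then*
$$\rho_i^2\le\big(\sigma^2-|\theta_i-\mu|^2\big)\Big(1+\sum_{j\ne i}\frac{\rho_j^2}{|\theta_j-\mu|^2-\sigma^2}\Big). \tag{3.4}$$
*In particular, $|\theta_i-\mu|<\sigma$.*

*Proof.* Let $u$ be a unit vector with $u^*B(\mu)u=\sigma^2$. By (2.1),
$$\big(\sigma^2-|\theta_i-\mu|^2\big)|u_i|^2=|b^*u|^2+\sum_{j\ne i}\big(|\theta_j-\mu|^2-\sigma^2\big)|u_j|^2 .$$
If $u_i=0$, this forces $u=0$. So $u_i\ne0$. Apply the Cauchy-Schwarz inequality to $\bar b_iu_i=b^*u-\sum_{j\ne i}\bar b_ju_j$, with the weights on the right-hand side above, and divide by $|u_i|^2$. $\square$

Lemmas 2 and 3 now show that the least squares step works well at an isolated Ritz value.

**Lemma 4.**

*a) If $\sigma_i<g_i$ and $\delta=(1-\sigma_i^2/g_i^2)^{1/2}$, then $\sigma_i^2/\ell_i^2\ge1-(1-\delta)^2$.*

*b) If $|\theta_i-\mu|\le\sigma(\mu)$ and $g_i>2\sigma(\mu)$, then $\ell_i^2\le2\sigma(\mu)^2$.*

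*Proof.* a) Normalize $\sigma_i=1$. For $g\ge g_i$,
$$\frac1{g^2-1}=\frac1{g^2}+\frac1{g^4(1-g^{-2})}\le\frac1{g^2}+\frac1{\delta^2g^4}.$$
So (3.4) with $\mu=\theta_i$ gives $1\le a_i+c_i/\delta^2$. By Lemma 2,
$$\ell_i^{-2}\ge a_i+\frac{\delta^2}{a_i}-\delta^2\ge2\delta-\delta^2 .$$

b) Normalize $\sigma(\mu)=1$ and put $d=|\theta_i-\mu|$. For $j\ne i$ we have $|\theta_j-\mu|\ge g_{ij}-d>1$. Thus Lemma 3 applies, and $d<1$.

Let $g>2$ and $z=g^{-2}$. Using $2/g\le\frac12+2z$, we get
$$(g-d)^2-1\ge g^2q(z),\qquad q(z):=1-\tfrac d2-(1+2d-d^2)z .$$
The affine function $q$ is positive on $[0,\frac14]$, since $q(0)=1-\frac d2$ and $q(\frac14)=\frac14(1-d)(3-d)$. So $1/q$ is convex there. The inequality
$$\frac{1-d}{q(z)}\le2(1-d)+4(1+d)z$$
holds at $z=0$. At $z=\frac14$ it reads $4/(3-d)\le3-d$, which is also true. By convexity it holds on the whole interval. Therefore
$$\frac{1-d^2}{|\theta_j-\mu|^2-1}\le\frac{2(1-d^2)}{g_{ij}^2}+\frac{4(1+d)^2}{g_{ij}^4}\qquad(j\ne i).$$
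Substituting in (3.4) gives $1\le2(1-d^2)a_i+4(1+d)^2c_i$. By Lemma 2,
$$\ell_i^{-2}\ge a_i+\frac1{4(1+d)^2a_i}-\frac{1-d}{2(1+d)}\ge\frac1{1+d}-\frac{1-d}{2(1+d)}=\frac12.\qquad\square$$

## 4. Counting formulae

In this section $H=\Theta$ and $r$ is arbitrary. Fix $\mu\in\mathbb C$ and write
$$D=\Theta-\mu I,\qquad d_i=\theta_i-\mu,\qquad t_i=|d_i|^2 .$$
Suppose that all least squares vectors near $\mu$ are poor. The two lemmas below bound the number of Ritz values near $\mu$ from above and from below. The first one takes the place of (3.2).

**Lemma 5.** *Let $S$ be a set of $N>r$ indices. There are numbers $\pi_i\in[0,1]$, $i\in S$, such that*
$$\sum_{i\in S}\pi_i=N-r,\qquad\sum_{i\in S}K_i\pi_i^2\le2\sum_{i\in S}t_i\pi_i. \tag{4.1}$$

*Proof.* The space $\ker R\cap\operatorname{span}\{e_i:i\in S\}$ has dimension at least $N-r$. Let $\Pi$ be the orthogonal projector onto a subspace of it of dimension $N-r$, and put $\pi_i=\Pi_{ii}$. Since $R\Pi=0$, inequality (2.3) with $x=\Pi e_i$ gives
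$$K_i\pi_i^2\le\sum_j|\theta_j-\theta_i|^2|\Pi_{ji}|^2 .$$
The sum of the right-hand sides over $i$ is
$$\|D\Pi-\Pi D\|_F^2=2\sum_{i\in S}t_i\pi_i-2\|\Pi D\Pi\|_F^2.\qquad\square$$

The second lemma shows that a poor least squares vector comes from a Ritz vector that is nearly orthogonal to the minimizing vector at $\mu$. It also accounts for the difference between the shifts $\mu$ and $\theta_i$.

**Lemma 6.** *Let $\sigma(\mu)=1$, and let $u$ be a unit vector with $B(\mu)u=u$. If $\ell_i^2>L\ge1$, then*
$$(2L-1)^2|u_i|^2<\psi(t_i),\qquad\psi(t)=(1+\sqrt t)^4. \tag{4.2}$$
*If also $\mu=u^*Hu$, then (4.2) holds with $\psi(t)=1+6t+t^2$.*

*Proof.* By (2.4),
$$\|(2LB_i^{-1}-I)e_i\|^2=1-4L\|B_i^{-1}e_i\|^2(\ell_i^2-L)<1 .$$
Taking the inner product with $B_iu$ gives
$$|2Lu_i-e_i^*B_iu|<\|B_iu\|. \tag{4.3}$$
By (2.1), $B_i=B(\mu)-\bar d_iD-d_iD^*+t_iI$. Hence
$$B_iu=(1+t_i)u-h,\qquad h=\bar d_iDu+d_iD^*u .$$
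As $e_i^*h=2t_iu_i$, the left-hand side of (4.3) equals $(2L-1+t_i)|u_i|$.

By (2.6), $\|D^*u\|=\|Du\|\le1$. So $\|h\|\le2\sqrt{t_i}$ and $\|B_iu\|\le(1+\sqrt{t_i})^2$. If $\mu=u^*Hu$, then $h\perp u$, and so $\|B_iu\|^2\le(1+t_i)^2+4t_i$. $\square$

## 5. Main results

The first theorem covers the Lanczos method. For an index $i$, let $\theta_{i'}$ be another Ritz value nearest to $\theta_i$, so that $|\theta_i-\theta_{i'}|=g_i$.

**Theorem 1.** *Let $H$ be normal and $r=1$. Put $C=\big((3+2\sqrt3)/6\big)^{1/2}<1.038$.*

*a) For every $i$, either $\ell_i\le C\sigma_i$, or else $g_i\le\sqrt2\,C\sigma_i$ and $\ell_{i'}\le C\sigma_i$.*

*b) Let $\mu\in\mathbb C$, and let $\theta_i$ be a Ritz value nearest to $\mu$. Either $\ell_i\le\sqrt2\,\sigma(\mu)$, or else $g_i\le2\sigma(\mu)$ and $\ell_{i'}\le\sqrt2\,\sigma(\mu)$.*

*c) For every $i$,*
$$\tfrac{\sqrt3}2\min\{\ell_i,g_i\}\le\sigma_i\le\min\{\ell_i,g_i\}.$$

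*In particular,*
$$\min_i\ell_i\le C\min_i\sigma_i\qquad\text{and}\qquad\min_i\ell_i\le\sqrt2\,\sigma_* .$$

*Proof.* By (3.2), $\min\{\ell_i,\ell_{i'}\}\le g_i/\sqrt2$.

a) If $g_i\le\sqrt2\,C\sigma_i$, this observation proves the claim. Otherwise $\sigma_i^2/g_i^2<1/(2C^2)=2\sqrt3-3$. Then Lemma 4(a) applies with $\delta>\sqrt3-1$, and
$$\sigma_i^2/\ell_i^2\ge1-(2-\sqrt3)^2=4\sqrt3-6=C^{-2}.$$

b) If $g_i\le2\sigma(\mu)$, the same observation proves the claim. Otherwise Lemma 4(b) applies, since $|\theta_i-\mu|\le\sigma(\mu)$ by (2.6).

c) A unit vector in $\ker R\cap\operatorname{span}\{e_i,e_{i'}\}$ shows that $\sigma_i\le g_i$, and $\sigma_i\le\ell_i$ by (2.5). If $\sigma_i<\frac{\sqrt3}2g_i$, then Lemma 4(a) applies with $\delta>\frac12$ and gives $\sigma_i^2\ge\frac34\ell_i^2$. $\square$

Thus one linear solve per Ritz value achieves the same worst-case constant $\sqrt2$ as the refined projection. Part (c) gives, for the Lanczos method, the prediction of $\sigma_i$ that was sought in [8].

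We turn to arbitrary subspaces, beginning with the quantity $K_i$.

**Theorem 2.** *Let $H$ be normal. Let $\|u\|=1$, $\mu=u^*Hu$ and $\varepsilon=\|(A-\mu I)Vu\|$. Then there is an index $i$ with*
$$|\theta_i-\mu|<\sqrt3\,\varepsilon\qquad\text{and}\qquad K_i\le2(r+1)\varepsilon^2 .$$
*In particular, $\min_iK_i\le2(r+1)\sigma_*^2$.*

*Proof.* Normalize $\varepsilon=1$ and use the notation of Section 4. Put
$$p=r+1,\qquad\gamma=\frac{3p-1}{p+1}\in(1,3),\qquad S=\{i:t_i<\gamma\},\qquad N=|S| .$$
By (2.6),
$$\sum_{i\in S}|u_i|^2(\gamma-t_i)\ge\gamma-1>0,$$
so $S$ is not empty.

Suppose that $K_i>2p$ for all $i\in S$. By (2.2) and (2.3), $|u_i|^2<(1+t_i)/(2p)$ on $S$. Hence
$$2p(\gamma-1)<\sum_{i\in S}(1+t_i)(\gamma-t_i).$$
Multiply by $p+1$, and use $(p+1)(\gamma-1)=2r$ together with the identity
$$(p+1)(1+t)(\gamma-t)=4p-(1+t)^2-p(1-t)^2 .$$
This gives
$$\sum_{i\in S}(1+t_i)^2<4p(N-r). \tag{5.1}$$
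In particular $N>r$, and Lemma 5 applies. It gives $p\sum\pi_i^2<\sum t_i\pi_i$. Therefore
$$N-r=\sum_{i\in S}\pi_i<\sum_{i\in S}\big((1+t_i)\pi_i-p\pi_i^2\big)\le\sum_{i\in S}\frac{(1+t_i)^2}{4p}.$$
This contradicts (5.1). $\square$

Theorem 2 and (2.5) bound the loss of the least squares vector by a multiple of $r^{1/2}$. The next theorem shows that normalizing the vector halves the exponent.

**Theorem 3.** *Let $H$ be normal.*

*a) For every $\mu\in\mathbb C$ there is an index $i$ with*
$$|\theta_i-\mu|<\sqrt2\,\sigma(\mu)\qquad\text{and}\qquad\ell_i^2\le(2\sqrt r+3)\,\sigma(\mu)^2 .$$

*b) We have $\min_i\ell_i^2\le(\sqrt{2r}+3)\,\sigma_*^2$.*

*Proof.* In case (a), put $s=2\sqrt r$ and $\nu=16$, and let $\psi$ be the first function in Lemma 6.

In case (b), we may assume $r\ge2$ by Theorem 1. Choose $\mu$ with $\sigma(\mu)=\sigma_*$, and put $s=\sqrt{2r}$ and $\nu=8$. By the remark after (2.2), we may take $\psi$ to be the second function in Lemma 6.

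In both cases $s\ge2$ and $\nu r=4s^2$. Also
$$\psi(t)(2-t)\le\nu\qquad(0\le t\le2). \tag{5.2}$$
Indeed, equality holds at $t=1$. In case (a), the derivative with respect to $d=\sqrt t$ is $2(1+d)^3(1-d)(4+3d)$. In case (b), the derivative with respect to $t$ is $(1-t)(11+3t)$.

Normalize $\sigma(\mu)=1$, and let $u$ be a unit vector with $B(\mu)u=u$. Put $L=s+3$, $S=\{i:t_i<2\}$ and $N=|S|$. The set $S$ is not empty, by (2.6). Suppose that $\ell_i^2>L$ for all $i\in S$. From (2.6), Lemma 6 and (5.2),
$$1\le\sum_{i\in S}|u_i|^2(2-t_i)<\frac{\nu N}{(2L-1)^2}.$$
Thus
$$N>r\,\frac{(2s+5)^2}{4s^2}>r. \tag{5.3}$$

Now apply Lemma 5. Since $K_i\ge\ell_i^2>L$ and $t_i<2$ on $S$,
$$L\,\frac{(N-r)^2}N\le L\sum_{i\in S}\pi_i^2<4(N-r).$$
Hence $N<rL/(L-4)=r(s+3)/(s-1)$. With (5.3), this gives
$$(2s+5)^2(s-1)<4s^2(s+3),$$
that is, $4s^2+5s-25<0$. This is false for $s\ge2$. $\square$

Part (a) shows that the numbers $\ell_i$, taken together, determine every refined residual norm up to a factor depending only on $r$. It also gives a convergence result that needs no separation of the Ritz values.

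**Corollary 1.** *Let $H$ be normal. Put $\Gamma=\sqrt2+(2\sqrt r+3)^{1/2}$ and $E(\mu)=\min_i\big(|\mu-\theta_i|+\ell_i\big)$. Then*
$$\sigma(\mu)\le E(\mu)\le\Gamma\,\sigma(\mu)\qquad\text{for all }\mu\in\mathbb C. \tag{5.4}$$

*Suppose further that $A$ is Hermitian. Let $(\lambda,x)$ be an eigenpair with $x$ not orthogonal to $\mathcal V$, and let $\varphi=\angle(x,\mathcal V)$. Let $\Delta$ be the distance from $\lambda$ to the other distinct eigenvalues. If $i$ attains $E(\lambda)$ and $v$ is its least squares or LLS vector, then*
$$\sin\angle\big(v,\ker(A-\lambda I)\big)\le\Gamma\,\frac{\|A-\lambda I\|}{\Delta}\tan\varphi .$$

*Proof.* For the unit least squares or LLS vector $v$ of any index $i$,
$$\sigma(\mu)\le\|(A-\mu I)v\|\le|\mu-\theta_i|+\ell_i .$$
Together with Theorem 3(a), this proves (5.4).

Let $P=VV^*$. Since $(A-\lambda I)Px=-(A-\lambda I)(I-P)x$, we have $\sigma(\lambda)\le\|A-\lambda I\|\tan\varphi$. Finally,
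$$\Delta\sin\angle\big(v,\ker(A-\lambda I)\big)\le\|(A-\lambda I)v\|\le E(\lambda)\le\Gamma\sigma(\lambda).\qquad\square$$

Without normality, the following weaker result remains.

**Theorem 4.** *Let $A$ be arbitrary, and let $H=Y\Theta Y^{-1}$, where $\Theta$ is diagonal and $Y=[y_1\ \cdots\ y_k]$ has unit columns. Then*
$$\sum_{i=1}^k\frac1{K_i}\ge\frac1{2\|Y^{-1}\|^2\sigma_*^2},\qquad\text{and hence}\qquad\min_i\ell_i\le\sqrt{2k}\,\|Y^{-1}\|\,\sigma_* .$$

*Proof.* Let the unit vector $u$ and the scalar $\mu=u^*Hu$ attain $\sigma_*$. Put $\xi=Y^{-1}u$ and $\omega_i=\sigma_*^2+|\theta_i-\mu|^2$. Then
$$\sum_i\omega_i|\xi_i|^2=\sigma_*^2\|Y^{-1}u\|^2+\|Y^{-1}(H-\mu I)u\|^2\le2\|Y^{-1}\|^2\sigma_*^2 .$$
By (2.2) and (2.3), $|y_i^*u|^2/\omega_i\le1/K_i$. Applying the Cauchy-Schwarz inequality to $1=\sum_i\bar\xi_i\,y_i^*u$ gives the first bound. The second follows from (2.5). $\square$

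## 6. Implementation and examples

This section first describes how the quantities in Theorem 1 are computed. It then shows which bounds are sharp and which hypotheses are needed. All the examples are worked out analytically.

### 6.1. Implementation details

In the Lanczos method $R=\beta v_{k+1}e_k^*$, where $\beta$ is the last subdiagonal entry. So $b$ is $\beta$ times the last row of the real eigenvector matrix of the tridiagonal matrix $H$. The Ritz values and these entries are normally available from the stopping test.

From them, (3.1) and Lemma 2 give $\ell_i$ in $O(k)$ operations, and (3.3) gives the coordinates of the least squares vector in the Ritz basis. No iteration is involved. For a given target, Theorem 1 requires only the two candidates $i$ and $i'$.

### 6.2. Sharpness and counterexamples

Given a real diagonal matrix $\Theta$ and a positive semidefinite matrix $G$, take
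$$A=\begin{bmatrix}\Theta&G^{1/2}\\G^{1/2}&0\end{bmatrix},\qquad V=\begin{bmatrix}I\\0\end{bmatrix}.$$
Then $A$ is Hermitian, $H=\Theta$ and $R^*R=G$.

Suppose that $G=bb^*$, that the $b_j$ are real and nonzero, and that the $\theta_j$ are distinct. Put $v_j=1/\big(b_j\prod_{l\ne j}(\theta_j-\theta_l)\big)$. Then $b^*\Theta^lv=0$ for $0\le l\le k-2$, so $A^lVv=V\Theta^lv$ for $l\le k-1$. Hence $\mathcal V$ is the Krylov subspace generated by $Vv$, and the example arises from the Lanczos method.

**Example 1 (a prescribed Ritz pair).** Let $\Theta=\operatorname{diag}(0,\epsilon,1)$ and $b=(1,\epsilon^3,1)^T$, and let $\epsilon\to0^+$. By (3.3),
$$B_1^{-1}e_1=(2+\epsilon^4,\,-\epsilon,\,-1)^T .$$
So $K_1\to\frac12$ and $w_1\to(0,0,-\frac12)^T$. In the basis $e_1,\ w_1/\|w_1\|$, the matrix of the line search tends to $\begin{bmatrix}1&-1\\-1&2\end{bmatrix}$. Hence
$$\eta_1^2\to\frac{3-\sqrt5}2,\qquad\tau_1\to\sqrt5-1,\qquad\rho_1=1,\qquad\text{while}\qquad\sigma_1\le g_1=\epsilon .$$

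Thus $\eta_1/\sigma_1$ is unbounded. The example also disproves the inequalities
$$\frac{K}{\sigma^2}\le1+14\tau^2\|w\|^2,\qquad\sigma^2\ge\frac{(\tau-1)\rho^2}{\tau(1+14\tau^2\|w\|^2)}$$
stated in [8, Lemma 9 and Theorem 8]. The neighbouring pair has $\ell_2\le\rho_2=\epsilon^3$, in agreement with Theorem 1.

**Example 2 (the dependence on the rank).** Let $r$ be odd and $k=r+1$. Let half of the $\theta_i$ equal $1$ and the others $-1$. For $M,\Lambda>0$ put
$$u=k^{-1/2}(1,\dots,1)^T,\qquad f=\Theta u,\qquad Q=I-uu^*-ff^*,\qquad G=Mff^*+\Lambda Q .$$
Then $G$ has rank $r$. Its kernel is spanned by $u$, which is not an eigenvector of $\Theta$. So $0<\sigma_*\le\sigma(0)=1$, and $\sigma_i^2\le2$ by (2.2).

The matrix $\Theta$ exchanges $u$ and $f$ and commutes with $Q$. We have $B_i=2I-2\theta_i\Theta+G$ and $e_i=k^{-1/2}(u+\theta_if)+Qe_i$. It follows that
$$B_i^{-1}e_i=\frac1{\sqrt k}\Big[\Big(\frac12+\frac2M\Big)u+\frac{2\theta_i}Mf\Big]+\frac1\Lambda Qe_i,\qquad\|Qe_i\|^2=\frac{r-1}k .$$
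As $M\to\infty$, for every $i$,
$$\frac k{K_i}\to\frac12+\frac{r-1}\Lambda,\qquad k\|B_i^{-1}e_i\|^2\to\frac14+\frac{r-1}{\Lambda^2},\qquad\rho_i\to\infty .$$

For large $\Lambda$, every $K_i$ approaches $2(r+1)$. So Theorem 2 is sharp.

For $\Lambda=2(1+\sqrt r)$, formula (2.4) and Lemma 1 give
$$\ell_i^2\to1+\sqrt r,\qquad\eta_i^2\to1+\sqrt r\qquad\text{for every }i .$$
With $r=1$, this shows that $\sqrt2$ in Theorem 1(b) is sharp. In general, it shows that the order $r^{1/4}$ in Theorem 3 cannot be lowered. This remains so after the line search, and also if $\sigma_*$ is replaced by $\min_i\sigma_i$.

The repeated Ritz values are not essential. The quantities $K_i$, $\ell_i$, $\rho_i$ and $\sigma(\mu)$ are continuous in $\Theta$, so a small perturbation makes the Ritz values simple and preserves these conclusions.

**Example 3 (the other constants in Theorem 1).** For $\Theta=\operatorname{diag}(0,1)$ and $b_1^2=b_2^2=\frac32$, both Ritz pairs have $\ell_i^2=\frac{15}{34}$ and $\sigma_i^2=2-\sqrt{5/2}$. So $C$ cannot be replaced by $1.026$.

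For $\Theta=\operatorname{diag}(0,2/\sqrt3)$, $b_1^2=3$ and $b_2^2=\frac23$, we get $\sigma_1=1$ and $\ell_1=g_1=2/\sqrt3$. So the constant $\sqrt3/2$ in part (c) is sharp.

**Example 4 (a non-normal projected matrix).** Two Arnoldi steps from $e_1$, applied to
$$A=\begin{bmatrix}0&\kappa^2&0\\1&0&0\\0&M&0\end{bmatrix},\qquad M>1,$$
give $V=[e_1\ e_2]$, $r=1$ and $\sigma_*\le1$.

For $\kappa=0$, the only Ritz pair is $(0,e_2)$, and $B(0)=\operatorname{diag}(1,M^2)$. The least squares correction vanishes. So the LLS residual norm is $M$, whereas the refined residual norm is $1$.

For $\kappa\ge1$, the Ritz values are $\pm\kappa$ and $\|Y^{-1}\|^2=(1+\kappa^2)/2$. As $M\to\infty$, both $\sigma_i^2$ tend to $1+\kappa^2$. So the linear dependence on $\|Y^{-1}\|$ in Theorem 4 is necessary, even for the refined projection.

## 7. Conclusions

For a Hermitian matrix, the LLS method can fail at a given Ritz pair, but not at all of them. In the Lanczos method, a closed formula gives a vector within 4% of the best refined Ritz vector in residual norm. For general subspaces, the worst-case loss has order $r^{1/4}$, and the line search does not reduce this order.

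Two constants remain undetermined. The best constant in Theorem 1(a) lies between $1.026$ and $1.038$. For odd $r\ge3$, the supremum of $\min_i\ell_i^2/\sigma_*^2$ lies between $1+\sqrt r$ and $\sqrt{2r}+3$. We expect the lower value to be correct, as it is for $r=1$, but have not proved this.

The method itself is due to Ravibabu and Singh [9, 10], and we know of no earlier quasi-optimality result for it. Jia [4] and Ravibabu [8] compare residual norms at a single Ritz pair. Jia's relations involve the refined vector and a second singular value, while the estimates here use the least squares data of several pairs. Nakatsukasa [7] bounds the error of Ritz vectors in terms of residual norms and gaps between Ritz values, the same data that enter (3.1). Theorems 2 and 3 need no such gaps.

Other guaranteed extractions solve a further eigenvalue, singular value or optimization problem. These include the refined projection analysed by Jia and Stewart [5] and the minimal residual algorithm of Kuczyński [6], which attains $\sigma_*$ in a symmetric Krylov subspace. Shao's randomized Rayleigh-Ritz procedure [11] also covers non-Hermitian problems, for a simple eigenvalue and with high probability. The present bounds are deterministic and need only linear solves after the Rayleigh-Ritz step.

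Finally, the sublevel sets of $\sigma(\mu)$ are pseudospectra of a rectangular matrix [12]. For normal $H$, inequality (5.4) describes them as unions of discs about the Ritz values, up to the factor $\Gamma$ in the level. It is an analogue of the Bauer-Fike theorem [1] for this setting.
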